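\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\esp}[1]{\mathbf E\left[#1\right]}
\newcommand{\un}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}
\title{Parallel queues couple at almost every speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the FCFS queue with several servers, and more generally semi-cyclic
systems of parallel queues, fed by a stationary ergodic input with finite means.
Such a system can be stable and still have many stationary regimes. We prove that
this is exceptional, whatever the input. Above the critical speed of the servers,
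which we compute, the stationary regime is unique at all speeds but countably many.
Outside a closed set of speeds of Lebesgue measure zero, it is reached in finite
time from every initial condition, so that convergence holds in total variation.
No supercritical speed is exceptional if an inter-arrival time, or a service time,
has a conditional density given the rest of the input. The result for almost every
speed extends to workload recursions built from minima, maxima and translations.
In that class, coupling can fail on any given compact null set of speeds. For two
FCFS servers with batch arrivals, it can fail on a Cantor set.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

Take $S$ servers working at a common speed $r$, each with a line of its own, and
send every arriving customer to the server that has the least work left. This
policy, \emph{Join the Shortest Workload} (JSW), gives the same waiting times as a
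single line served in First Come, First Served (FCFS) order. In the
\emph{semi-cyclic} policy SCS($k$) of Scheller-Wolf \cite{SW03}, the choice is
restricted to the servers that received none of the last $k$ customers. Thus $k=0$
is JSW, and $k=S-1$ is round robin.

Suppose only that the inter-arrival and service times form a stationary ergodic
sequence with finite means. A single server of load less than one forgets its
initial condition in finite time, because it empties. A system of several servers
may never empty. The recursion of Kiefer and Wolfowitz \cite{KW55} still has a
minimal stationary solution (Loynes \cite{Loynes62}, Neveu \cite{Neu84}) and a
maximal one (Foss and Brandt, see \cite{Brandt85,BacBre03}), but the two can
differ. Accordingly, the pathwise comparisons of Moyal \cite{Moy13} between systems
of different sizes require ordered initial conditions, and their equilibrium version
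concerns the minimal solutions.

Uniqueness and convergence are known under further assumptions. Independent service
times are treated in \cite{KW55,Brandt85,BFL90}. For a dependent input, the standard
tool is Borovkov's theory of renovating events \cite{Bor78,BorFoss92}, whose
existence has to be assumed or checked case by case. Convergence in total variation
for the FCFS queue is the first topic in Foss's list of open problems
\cite{FossOpen}. For semi-cyclic policies even a stability study has been missing,
as is pointed out in \cite{Moy15}.

We show that no further assumption is needed, provided a negligible set of speeds
(equivalently, of loads) is discarded. Fix \emph{any} stationary ergodic input with
finite means, and let $r$ range over the speeds above the stability threshold. Then
the stationary regime is unique outside a countable set. Outside a closed set of
measure zero, every trajectory coincides with it after a finite time (Theorem
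\ref{thm:ae}). In particular, the FCFS queue converges in total variation, from any
initial condition, at almost every subcritical load. The exceptional set is empty
when the input contains a little continuous noise, in the sense of Theorem
\ref{thm:every}. We also find the stability threshold of every semi-cyclic policy
(Theorem \ref{thm:scs}).

The idea is to differentiate with respect to the speed. The minimal stationary
workload is monotone in $r$, so its derivative is finite almost everywhere. A server
that has been busy for a time $t$ contributes $-t$ to this derivative. Hence, at
almost every speed, each server idles from time to time, although the servers need
not idle together. This erases small perturbations of the stationary trajectory. As
the recursion is non-expansive, a large perturbation loses a fixed amount each time
this happens, and it eventually vanishes. The argument only needs the recursion to be
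made of minima, maxima and translations, and we give it in that generality.

The model is set up in Section \ref{sec:model}. Section \ref{sec:main} contains the
results, counter examples showing their limits, and a discussion of earlier work.
The proofs are in Section \ref{sec:proofs}. Section \ref{sec:compare} returns to the
comparison of systems of different sizes, and Section \ref{sec:open} states two open
questions.

\section{The model}
\label{sec:model}

\subsection{Preliminary}
We write $\llbracket p,q\rrbracket=\{p,\dots,q\}$, and $\Leb$ for Lebesgue measure.
Inequalities, maxima $\vee$, minima $\wedge$ and positive parts $u^+$ of vectors of
$\R^S$ are taken coordinate by coordinate. The increasing rearrangement of $u$ is
$\bar u$. We set $\zero=(0,\dots,0)$, $\un=(1,\dots,1)$, and
\[
\|u\|=\max_i|u(i)|,\qquad |u|=\sum_i|u(i)|.
\]

A map $G:\R^S\to\R^S$ is a \emph{min-max map} (see \cite{Gun94}) if each coordinate
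$G(u)(j)$ is obtained by taking minima and maxima of finitely many \emph{terms}
$u(i)+a$, with $a\in\R$. We always regard such a map as given together with its
expression. There are countably many shapes of expressions, each with finitely many
real constants, so random min-max maps are well defined. A min-max map is continuous
and nondecreasing, and $G(u+t\un)=G(u)+t\un$. Since $u\le v+\|(u-v)^+\|\un$, it
follows that for all $u,v\in\R^S$ and $t\ge t'$,
\begin{equation}
\label{eq:basic}
\Bigl\|\bigl([G(u)-t\un]^+-[G(v)-t'\un]^+\bigr)^+\Bigr\|
\le\Bigl[\|(u-v)^+\|-(t-t')\Bigr]^+ .
\end{equation}
In particular, $u\mapsto[G(u)-t\un]^+$ is non-expansive for $\|\cdot\|$.

\subsection{Systems of parallel queues}
Customer $n\in\Z$ arrives at time $T_n$ and brings an amount $\sigma_n\ge0$ of work.
We take $T_0=0$ and write $\tau_n=T_{n+1}-T_n\ge0$, so batches are allowed. The
sequence $(\sigma_n,\tau_n)_{n\in\Z}$ is stationary and ergodic, with
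$\esp{\sigma_0}<\infty$ and $0<\esp{\tau_0}<\infty$. A busy server completes $r>0$
units of work per unit of time.

\subsubsection*{Semi-cyclic systems}
Let $k\in\llbracket0,S-1\rrbracket$. As in \cite{Moy13}, the \emph{profile} $X_n$
seen by customer $n$ under SCS($k$) lists the workloads of the $S-k$ available
servers in increasing order, and then those of the servers chosen by customers
$n-k,\dots,n-1$. It satisfies
\begin{equation}
\label{eq:rec}
X_{n+1}=\Phi^r_n(X_n),\qquad \Phi_n^r(u)=\bigl[G_n(u)-r\tau_n\un\bigr]^+,
\end{equation}
where $G_n(u)$ is obtained by sorting the first $S-k$ coordinates of
\begin{equation}
\label{eq:scs}
\bigl(u(2),\dots,u(S),\,u(1)+\sigma_n\bigr).
\end{equation}
For $k=0$ this is the Kiefer--Wolfowitz recursion. Order statistics are minima of
maxima, so $G_n$ is a min-max map whose terms are the entries of \eqref{eq:scs}.

\subsubsection*{Min-max systems}
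Most of our arguments apply to the following class.

\begin{definition}
\label{def:system}
A min-max system is the recursion \eqref{eq:rec} on $\R_+^S$, where the input
$(G_n,\tau_n)_{n\in\Z}$ is a stationary ergodic sequence of min-max maps and
nonnegative numbers such that
\[
G_0(\zero)\ge\zero,\qquad \esp{\|G_0(\zero)\|}<\infty,\qquad 0<\esp{\tau_0}<\infty .
\]
\end{definition}

The class also contains the policies that send customer $n$ to the $p_n$-th shortest
workload, where $p_n$ is part of the input. It contains as well the FCFS queue in
which customer $n$ needs $p_n$ servers at once \cite{BOMM26}. There, $G_n$ replaces
the first $p_n$ coordinates of $\bar u$ by $\bar u(p_n)+\sigma_n$, and sorts the
result.

We work on the canonical space of the input, with law $\PP$ and shift $\theta$. For
$m\le n$ let $G_{m,n}=G_{n-1}\circ\dots\circ G_m$, and define $\Phi^r_{m,n}$
likewise. The quantities $\|G_{m,n}(\zero)\|$ are subadditive. By Kingman's theorem,
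$\|G_{0,n}(\zero)\|/n$ converges a.s.\ and in mean to a constant $\gamma$. The
\emph{critical speed} is
\[
r_c=\gamma/\esp{\tau_0}.
\]

\subsubsection*{Stationary regimes and coupling}
A \emph{stationary regime} at speed $r$ is an $\R_+^S$-valued solution
$(X_n)_{n\in\Z}$ of \eqref{eq:rec} that is jointly stationary with the input,
possibly on a larger probability space. There is none if $r<r_c$. If $r>r_c$, the
nondecreasing limit
\[
W_n^r=\lim_{m\to-\infty}\Phi^r_{m,n}(\zero)
\]
is finite (Lemma \ref{lem:loynes}). By continuity and monotonicity it is then the
minimal stationary regime, as in \cite{Loynes62}.

\begin{definition}
\label{def:couple}
The system couples at speed $r>r_c$ if, almost surely, for every $L>0$ and all $n$
large enough,
\[
\Phi^r_{0,n}(u)=W^r_n\quad\text{and}\quad\Phi^r_{-n,0}(u)=W^r_0
\qquad\text{for all }u\in[0,L]^S.
\]
\end{definition}

In that case $W^r$ is the only stationary regime. Moreover, for any random initial
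profile $X_0$, even one that depends on the input, the law of $(X_{n+i})_{i\ge0}$
converges in total variation to that of $(W^r_i)_{i\ge0}$.

\section{Main results}
\label{sec:main}

\begin{theorem}[Almost every speed]
\label{thm:ae}
For every min-max system, and in particular for every FCFS or semi-cyclic system,
there are deterministic sets $\mathcal D\subset\mathcal E\subset(r_c,\infty)$ with
the following properties.
\begin{itemize}
\item[(i)] $\mathcal D$ is at most countable. For $r\in(r_c,\infty)\setminus\mathcal D$,
the only stationary regime is $W^r$, and almost surely
$\|\Phi^r_{0,n}(u)-W^r_n\|\to0$ for all $u\in\R_+^S$.
\item[(ii)] $\mathcal E$ is closed in $(r_c,\infty)$ and $\Leb(\mathcal E)=0$. The
system couples at every speed $r\in(r_c,\infty)\setminus\mathcal E$.
\end{itemize}
\end{theorem}

Exceptional speeds can only occur for a rigid input. In the next statement, the
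\emph{conditional law} of $\tau_0$ is its law given $(G_n)_{n\in\Z}$ and
$(\tau_n)_{n\ne0}$. That of $\sigma_0$ is its law given $(\sigma_n)_{n\neq0}$ and
$(\tau_n)_{n\in\Z}$.

\begin{theorem}[Every speed]
\label{thm:every}
Consider a min-max system and any speed $r>r_c$.
\begin{itemize}
\item[(i)] If, with positive probability, the conditional law of $\tau_0$ is not a
point mass, then the conclusions of Theorem \ref{thm:ae}(i) hold at speed $r$.
\item[(ii)] If, with positive probability, the support of this law has positive
Lebesgue measure, then the system couples at speed $r$.
\item[(iii)] If the system is of type SCS($k$), and the conditional law of $\sigma_0$
is a.s.\ absolutely continuous, then the system couples at speed $r$.
\end{itemize}
\end{theorem}

For example, take an FCFS queue with $r>r_c$, renewal arrivals, and an independent
stationary ergodic sequence of service times. Its stationary regime is unique as soon
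as the arrivals are not deterministic. It couples if the inter-arrival times have a
density, however narrow its support.

It remains to locate $r_c$. For $j\in\llbracket0,k\rrbracket$, Birkhoff's theorem for
$\theta^{k+1}$ gives the almost sure limit
\[
\mu_j=\lim_{n\to\infty}\frac{A_j(n)}n,\qquad
A_j(n)=\sum_{\substack{0\le i<n\\ i\equiv j\ (\mathrm{mod}\ k+1)}}\sigma_i .
\]

\begin{theorem}[Semi-cyclic systems]
\label{thm:scs}
For $0\le k\le S-1$, the critical speed of SCS($k$) is given almost surely by
\begin{equation}
\label{eq:rc}
r_c=\frac1{\esp{\tau_0}}\;
\max_{\emptyset\ne J\subset\llbracket0,k\rrbracket}\;
\frac{\sum_{j\in J}\mu_j}{S-k-1+\#J}.
\end{equation}
In particular $r_c=\esp{\sigma_0}/(S\,\esp{\tau_0})$ whenever $\theta^{k+1}$ is
ergodic, hence for $k=0$ and for every mixing input.
\end{theorem}

\subsection{Counter examples}
\label{subsec:counter}
In \ref{ex:null} and \ref{ex:cantor}, $\xi$ is a uniformly distributed $2$-adic
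integer, so that $(\xi+n)_{n\in\Z}$ is stationary and ergodic. When $L$ is a power of
two, $a_n(L)\in\llbracket1,L\rrbracket$ denotes the residue of $\xi+n$ modulo $L$.

\subsubsection{Periodic inputs.}
\label{ex:periodic}
The set $\mathcal D$ need not be empty. The following type of example is classical
(see \cite{Loynes62,BacBre03}). Take two FCFS servers, $r=1$, $\tau_n=1$, and service
times alternating between $2$ and $3/2$. Then $r_c=7/8$. For each $z\in[0,1/2]$ there
is a stationary regime alternating between $(z,1/2)$ and $(0,1+z)$.

Also, $r_c$ is not monotone in $k$. Take $S=3$, $\tau_n=1$, and service times
alternating between $5$ and $1$. For $k=0,1,2$, formula \eqref{eq:rc} gives $r_c=1$,
$5/4$ and $1$.

\subsubsection{Any compact null set can be exceptional.}
\label{ex:null}
Let $K\subset(0,\infty)$ be a nonempty compact set with $\Leb(K)=0$. We construct a
min-max system with $S=2$, $\tau_n=1$ and $r_c=0$ that couples at no speed of $K$.

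Let $(\alpha_i,\beta_i)$ be the bounded components of $\R\setminus K$, and $\ell_i$
their lengths. Choose powers of two $L_i$, each value being used finitely often, such
that $\sum_iL_i\ell_i<\infty$. For $r\in K$ put
\[
h_n(r)=1+\sum_{i:\,\alpha_i\ge r}\bigl(1+a_n(L_i)\bigr)\ell_i .
\]
Say that $i$ is \emph{reset} at time $n$ if $a_n(L_i)=L_i$. Almost surely, finitely
many indices are reset at each time. For such an index, the interval
$(h_n(\beta_i),h_n(\alpha_i))$ has length $(1+L_i)\ell_i$ and does not meet $h_n(K)$.
Place at its center a closed interval of length $L_i\ell_i$, and let $B_n$ be the
union of these disjoint closed intervals. With
$H=2+\max K+\sum_i(1+L_i)\ell_i$, define
\begin{align*}
f_n(x)&=\bigl(x+\max K-\Leb(B_n\cap(-\infty,x])\bigr)\wedge H,\\
G_n(u)&=\bigl(u(1),\,u(1)+f_n(u(2)-u(1))\bigr).
\end{align*}
The function $f_n$ is a finite composition of maps
$x\mapsto x\wedge((x-\ell)\vee b)$, a translation, and $x\mapsto x\wedge H$. So $G_n$
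is a min-max map. As $\zero\le G_{0,n}(\zero)\le H\un$, we have $r_c=0$.

Let $r\in K$. Since $K$ is null, $\sum_{\alpha_i\ge r}\ell_i=\max K-r$. Therefore
\[
h_{n+1}(r)=h_n(r)+\max K-r-\sum_{i\text{ reset},\ \alpha_i\ge r}L_i\ell_i
=f_n(h_n(r))-r .
\]
Now $\Phi_n^r(0,x)=(0,[f_n(x)-r]^+)$, and the second coordinate is nondecreasing in
$x$ and strictly increasing near $h_n(r)$. Hence the trajectories started from $(0,0)$
and $(0,H)$ stay strictly on either side of $(0,h_n(r))$, and they never meet.

\subsubsection{A Cantor set for two FCFS servers.}
\label{ex:cantor}
Let $\delta_i=20^{-i-1}$, and for $\varepsilon_1,\varepsilon_2,\ldots\in\{-1,1\}$ put
$r_\varepsilon=1-\sum_{i\ge1}\varepsilon_i\delta_i$. These speeds form a Cantor set.
We construct one input for which they all exceed $r_c$, and the queue couples at none
of them.

A batch arrives at each integer time $t$. Let $N$ be the largest integer such that
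$2^N$ divides $\xi+t$, and set
\[
d_i=d_i(t)=\bigl(2^i+a_t(2^i)\bigr)\delta_i,\qquad c_0=1/10,\qquad c_i=d_i/2
\quad(i\ge1).
\]
Then $10^{-i}/20<d_i\le10^{-i}/10$, and
\begin{equation}
\label{eq:digits}
d_i(t+1)=\begin{cases}d_i(t)/2+\delta_i&\text{if }i\le N,\\
d_i(t)+\delta_i&\text{if }i>N.\end{cases}
\end{equation}
The batch consists of the following customers, in this order:
\begin{itemize}
\item for $i=1,\dots,N$, two customers of sizes $c_{i-1}+d_i/2$ and $d_i$;
\item if $N$ is even, one customer of size $2c_N$;
\item one customer of size $M=1+(c_0+c_N-\Sigma)/2$, where $\Sigma$ is the total size
of the preceding ones.
\end{itemize}
Since $\esp N<\infty$, the Palm version of this stream is a stationary ergodic input.
We have $\Sigma\le1/5$, so a batch brings at most $6/5$ units of work, and
$r_c\le3/5$.

Fix $\varepsilon$ and let $y_i=\sum_{j\ge i}\varepsilon_jd_j$. For all $i\ge0$,
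\begin{equation}
\label{eq:strict}
|y_{i+1}|\le10^{-i}/90<c_i .
\end{equation}
Suppose that the batch finds the profile $(0,x_t)$, with $x_t=c_0+y_1$. A customer of
size $s$ changes the difference $D$ between the two workloads into $|D-s|$. If
$D=c_{i-1}+\eta y_i$ with $\eta=\pm1$, the first customer of the $i$-th pair turns $D$
into $d_i/2+\eta y_{i+1}$ or $3d_i/2-\eta y_{i+1}$. In both cases the second one turns
it into $c_i-\eta y_{i+1}$. So the difference is $c_N-y_{N+1}$ before the last
customer, and $M-c_N+y_{N+1}$ afterwards. The two workloads then add up to
$c_0+y_1+\Sigma+M$, hence they equal
\[
\frac{c_0+c_N+\Sigma+y_1-y_{N+1}}2<\frac14
\qquad\text{and}\qquad 1+c_0+\frac{y_1+y_{N+1}}2 .
\]
By \eqref{eq:digits}, at speed $r_\varepsilon$ the next batch finds $(0,x_{t+1})$.

Because \eqref{eq:strict} is strict, this computation remains valid when a small real
$z$ is added to $y_1,\dots,y_{N+1}$. It then sends $(0,x_t+z)$ to $(0,x_{t+1}+z)$. By
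monotonicity, the trajectories started from $(0,0)$ and $(0,1)$ just before a batch
never meet. Customer $0$ opens a batch with positive probability, so coupling fails.
Thus the exceptional set in Theorem \ref{thm:ae}(ii) cannot be taken countable, even
for two servers.

\subsection{About earlier results}
\label{subsec:earlier}
We make three comments on the origin of the tools.

(1) The characterization of $r_c$ through $\gamma$ is the saturation rule of Baccelli
and Foss \cite{BacFoss95}, and Lemma \ref{lem:loynes} follows their argument. The case
$k=0$ of Theorem \ref{thm:scs} is the classical stability condition
\cite{Loynes62,Neu84}.

(2) Coupling implies that $\{W^r_l=\Phi^r_{0,l}(\zero)\}$ has positive probability for
some $l\ge1$. This is a renovating event for $W^r$. So Theorem \ref{thm:ae} supplies,
at almost every speed, the kind of event that is the hypothesis of
\cite{Bor78,BorFoss92}. The nearest genericity statement we know is due to Merlet
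\cite{Mer10}. It concerns the memory loss property of Mairesse \cite{Mai97} for
products of i.i.d.\ max-plus matrices. Here the input is any ergodic sequence, minima
are allowed, and only one real parameter varies.

(3) The accumulation of derivatives along a busy period is the basic identity of
perturbation analysis \cite{Gla91}. We use it in the opposite direction, to deduce
that busy periods are finite. Locating non-uniqueness at the jumps of a monotone
function is a familiar device in statistical mechanics.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:ae}}
We first check that $r_c$ is the stability threshold.

\begin{lemma}
\label{lem:loynes}
If $r<r_c$, then a.s.\ $\|\Phi^r_{0,n}(u)\|\to\infty$ for all $u\in\R_+^S$. If
$r>r_c$, then $W_0^r$ is a.s.\ finite.
\end{lemma}

\begin{proof}
The first claim follows from $\Phi^r_{0,n}(u)\ge G_{0,n}(\zero)-rT_n\un$. Let $r>r_c$,
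and choose $L$ such that $\esp{\|G_{0,L}(\zero)\|}<r\esp{T_L}$. The vectors
$y_n=\Phi^r_{0,n}(u)+rT_n\un$ satisfy $y_{n+1}=G_n(y_n)\vee rT_{n+1}\un$. Since
$G_{0,n}(\zero)\ge\zero$, induction gives
$y_n\le G_{0,n}(\zero)+(\|u\|\vee rT_L)\un$ for $0\le n\le L$. Hence
\[
\|\Phi^r_{0,L}(u)\|\le\bigl[\|u\|-rT_L\bigr]^++\|G_{0,L}(\zero)\|.
\]
Put $\alpha_i=\|G_{0,L}(\zero)\|\circ\theta^{-iL}$ and
$\beta_i=rT_L\circ\theta^{-iL}$. Iterating the last bound,
\[
\|W_0^r\|\le\alpha_1+\sup_{n\ge0}\sum_{i=1}^n(\alpha_{i+1}-\beta_i).
\]
By Birkhoff's theorem, the averages of $\alpha_{i+1}-\beta_i$ converge to a random
variable of negative mean. So $W_0^r$ is finite with positive probability. If $W^r_0$
is finite then so is $W^r_0\circ\theta$, and ergodicity concludes the proof.
\end{proof}

The vectors $W_n^r$ are nonincreasing in $r$. So on a single almost sure event they are
finite and satisfy \eqref{eq:rec} for all $n\in\Z$ and $r>r_c$. Define
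\[
V_n^r=\lim_{r'\uparrow r}W_n^{r'},\qquad
\mathcal D=\bigl\{r>r_c:\ \PP(V_0^r\ne W_0^r)>0\bigr\}.
\]

\begin{lemma}
\label{lem:max}
For $r>r_c$, $V^r$ is the maximal stationary regime at speed $r$, and
$W_n^{r'}\to W_n^r$ a.s.\ as $r'\downarrow r$. Moreover, assertion (i) of Theorem
\ref{thm:ae} holds.
\end{lemma}

\begin{proof}
By continuity, both one-sided limits of $W^{r'}$ at $r$ are stationary regimes at speed
$r$. The right limit is at most $W^r$, so it equals $W^r$ by minimality. Let $X$ be a
stationary regime at speed $r$, and let $r_c<r'<r$. Iterating \eqref{eq:basic},
\[
\|(X_0-W_0^{r'})^+\|\le\bigl[\|X_{-n}\|-(r-r')|T_{-n}|\bigr]^+ .
\]
The right-hand side tends to $0$ in probability. So $X_0\le W_0^{r'}$, and therefore
$X_0\le V_0^r$, almost surely.

It follows that the regime is unique for $r\notin\mathcal D$. Each point of
$\mathcal D$ is a jump of the monotone function $r\mapsto\esp{\exp(-|W_0^r|)}$, so
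$\mathcal D$ is at most countable.

Finally let $r\notin\mathcal D$ and $\eta>0$. Choose $r_c<r'<r<r''$ such that
$\|W_0^{r'}-W_0^{r''}\|<\eta$ with positive probability. By \eqref{eq:basic}, for every
$u$ and all large $n$,
\[
W_n^{r''}\le\Phi^r_{0,n}(u)\le W_n^{r'} .
\]
The vector $W_n^r$ lies between the same bounds. By ergodicity,
$\|\Phi^r_{0,n}(u)-W_n^r\|<\eta$ for infinitely many $n$. This distance is nonincreasing
in $n$ and $\eta$ is arbitrary, so it tends to $0$.
\end{proof}

We now formalize the notion of a server that stays busy.

\begin{definition}
Let $(x_n)$ be a trajectory of \eqref{eq:rec}. There is a link from $(n,i)$ to
$(n+1,j)$ if, for some term $u(i)+a$ in the expression of $G_n(u)(j)$,
\begin{equation}
\label{eq:link}
x_{n+1}(j)=x_n(i)+a-r\tau_n .
\end{equation}
A chain from time $m$ to time $n$ is a succession of links
$(m,i_m)\to(m+1,i_{m+1})\to\dots\to(n,i_n)$.
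\end{definition}

Let $p_l(r)$ be the probability that $W^r$ has a chain from time $0$ to time $l$, and
set
\[
\mathcal E=\{r>r_c:\ p_l(r)=1\text{ for all }l\ge1\}.
\]
The next lemma turns a property of the single trajectory $W^r$ into a property of all
trajectories.

\begin{lemma}
\label{lem:local}
The system couples at every speed $r\in(r_c,\infty)\setminus\mathcal E$.
\end{lemma}

\begin{proof}
We drop the superscript $r$. For each $u$, the number $\Phi_n(u)(j)$ is the value at $u$
of one of finitely many functions: the function $0$, or a function
$u\mapsto u(i)+a-r\tau_n$ coming from a term. By continuity, if $u$ is close enough to
$W_n$, this function takes the value $W_{n+1}(j)$ at $W_n$. For such $u$, therefore,
$\Phi_n(u)(j)\ne W_{n+1}(j)$ is possible only if $W$ has a link $(n,i)\to(n+1,j)$ with
$u(i)\ne W_n(i)$. Applying this to $n=l-1,\dots,0$, we see that if $W$ has no chain from
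$0$ to $l$, then $\Phi_{0,l}$ is constant in a neighborhood of $W_0$.

Since $r\notin\mathcal E$, there are thus deterministic $l\ge1$ and $\eta>0$ such that
the event
\[
A=\bigl\{\Phi_{0,l}(v)=W_l\text{ for all }v\in\R_+^S\text{ with }\|v-W_0\|\le\eta\bigr\}
\]
has positive probability. Given $u\in\R_+^S$, let $v$ be the point of the segment
$[W_0,u]$ at distance $\eta\wedge\|u-W_0\|$ from $W_0$. On $A$,
\[
\|\Phi_{0,l}(u)-W_l\|=\|\Phi_{0,l}(u)-\Phi_{0,l}(v)\|\le\|u-v\|
=\bigl[\|u-W_0\|-\eta\bigr]^+ .
\]
Let $N(m,n)$ be the largest number of non-overlapping intervals $[p,p+l]\subset[m,n]$
for which $\theta^{-p}A$ occurs. Using non-expansiveness between these intervals, we get
for all $u$
\begin{equation}
\label{eq:erode}
\|\Phi_{m,n}(u)-W_n\|\le\bigl[\|u-W_m\|-\eta N(m,n)\bigr]^+ .
\end{equation}
By ergodicity, $N(0,n)$ and $N(-n,0)$ tend to infinity a.s. This proves the first
equality in Definition \ref{def:couple}.

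For the second one, let $u\in[0,L]^S$. Then
\[
\Phi_{-n,0}(\zero)\le\Phi_{-n,0}(u)\le\Phi_{-n,0}(W_{-n}+L\un).
\]
By \eqref{eq:erode}, the upper bound equals $W_0$ for large $n$. By stationarity,
$\liminf_n\|W_{-n}\|<\infty$ a.s., so \eqref{eq:erode} also shows that the lower bound
equals $W_0$ for some $n$. As it is nondecreasing with limit $W_0$, it keeps this value
for all larger $n$.
\end{proof}

The size of $\mathcal E$ will be controlled by an elementary fact on monotone functions.

\begin{lemma}
\label{lem:slope}
Let $f,g$ be nonincreasing real functions on $[a,b]$, let $\beta>0$, and let
$F\subset\R$ be finite. Then the set $C=\{t\in[a,b]:f(t)-g(t)+\beta t\in F\}$ satisfies
$\beta\Leb(C)\le f(a)-f(b)$.
\end{lemma}

\begin{proof}
The functions $f$ and $g$ are differentiable almost everywhere, and a subset of $\R$ has
at most countably many isolated points. So almost every $t\in C$ is a point of
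differentiability of both, and is a limit of other points at which
$s\mapsto f(s)-g(s)+\beta s$ takes the same value as at $t$. At such a point
$f'(t)=g'(t)-\beta\le-\beta$. Since $-f'\ge0$ and $\int_a^b(-f')\le f(a)-f(b)$, the
result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ae}]
Coupling implies uniqueness, so $\mathcal D\subset\mathcal E$. By Lemmas \ref{lem:max}
and \ref{lem:local}, it remains to show that $\mathcal E$ is null and closed.

Fix $r_c<a<b$, a realization of the input, and $l$ so large that $T_{-l}<0$. Let $F$ be
the set of all sums formed by picking one constant in each of the expressions
$G_{-l},\dots,G_{-1}$. It is finite and does not depend on $r$. If $W^r$ has a chain
from $(-l,i)$ to $(0,j)$, then adding the equalities \eqref{eq:link} gives
\[
W_0^r(j)-W_{-l}^r(i)+r|T_{-l}|\in F .
\]
Apply Lemma \ref{lem:slope} to $f(r)=W_0^r(j)$ and $g(r)=W^r_{-l}(i)$, and sum over $i$
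and $j$. We obtain
\[
\Leb\bigl\{r\in[a,b]:\ W^r\text{ has a chain from $-l$ to }0\bigr\}
\le\frac{S\,|W_0^a|}{|T_{-l}|},
\]
which tends to $0$ almost surely. By stationarity, Fubini's theorem and bounded
convergence,
\[
\Leb(\mathcal E\cap[a,b])\le\int_a^bp_l(r)\,dr\xrightarrow[l\to\infty]{}0 .
\]

Now let $r\in(r_c,\infty)\setminus\mathcal E$, and choose $l$ with $p_l(r)<1$. As
$r\notin\mathcal D$, Lemma \ref{lem:max} shows that the maps $r'\mapsto W_n^{r'}$ are
a.s.\ continuous at $r$. The links between times $0$ and $l$ are defined by finitely
many equalities, and an equality that fails at $r$ also fails near $r$. By Fatou's lemma,
$\limsup_{r'\to r}p_l(r')\le p_l(r)<1$. So a neighborhood of $r$ avoids $\mathcal E$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:every}}
Fix $r>r_c$ and drop it from the superscripts. Let $\zeta$ stand for $\tau_0$ in (i) and
(ii), and for $\sigma_0$ in (iii). Let $\nu$ be its conditional law given the rest of the
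input. We build a second input by replacing $\zeta$ with a conditionally independent
sample $\zeta'$ from $\nu$, and we mark its quantities with a prime. Both inputs have law
$\PP$. They agree at all times $n\ne0$, so $W_0'=W_0$ and $V_0'=V_0$.

\begin{lemma}
\label{lem:resample}
Almost surely, $\|W_n-W_n'\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The vector $Z_n=\Phi_{1,n}(\zero)$ is the same for both inputs. Each of $\|W_n-Z_n\|$ and
$\|W_n'-Z_n\|$ has the law of $\|W_0-\Phi_{1-n,0}(\zero)\|$, so it tends to $0$ in
probability. Hence so does $\|W_n-W_n'\|$, which is nonincreasing for $n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
(i) The sequence $\|V_n-W_n\|$ is stationary and nonincreasing. By ergodicity it is
a.s.\ equal to a constant $c$. By assumption and symmetry, the event
$\{\zeta'>\zeta\}$ has positive probability. On this event, \eqref{eq:basic} gives
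$\|(V_n'-W_n)^+\|\le[c-r(\zeta'-\zeta)]^+$ for $n=1$, and then for all $n\ge1$. Thus
\[
c=\|V_n'-W_n'\|\le\bigl[c-r(\zeta'-\zeta)\bigr]^++\|W_n-W_n'\| .
\]
By Lemma \ref{lem:resample} this forces $c=0$, that is, $r\notin\mathcal D$.

(ii) Freeze the rest of the input. For $t\ge0$, let $(x^t_n)_{n\ge0}$ be the trajectory
started from $W_0$ when $\zeta$ is given the value $t$. It is continuous and nonincreasing
in $t$, with $x_n^\zeta=W_n$ and $x_n^{\zeta'}=W_n'$. Let $C$ be the set of those $t$ for
which $x^t$ has a chain from $0$ to $l$ for every $l$. This set is closed, and depends
only on the rest of the input.

If $t\in C$, then for some $j$ the number $x_l^t(j)+rt$ lies in a finite set that does not
depend on $t$. Lemma \ref{lem:slope} with $g=0$, summed over $j$, and Lemma
\ref{lem:resample} give
\[
r\Leb\bigl(C\cap[\zeta\wedge\zeta',\zeta\vee\zeta']\bigr)\le|W_l-W_l'|
\xrightarrow[l\to\infty]{}0\quad\text{a.s.}
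\]
Let $I$ be the convex hull of the support of $\nu$. Every compact interval in the interior
of $I$ lies between $\zeta$ and $\zeta'$ with positive conditional probability. Therefore
\begin{equation}
\label{eq:Cnull}
\Leb(C\cap I)=0\quad\text{a.s.}
\end{equation}
If $r$ were in $\mathcal E$, we would have $\nu(C)=1$ a.s. As $C$ is closed, the support of
$\nu$ would lie in $C\cap I$, contrary to the assumption. So $r\notin\mathcal E$, and Lemma
\ref{lem:local} applies.

(iii) Define $x^t$ in the same way; it is now nondecreasing in $t$. Let $C$ be the set of
those $t$ for which $x^t$ has arbitrarily long chains starting at $(0,1)$. By
\eqref{eq:scs}, the only term of $G_0$ involving $u(1)$ is $u(1)+t$. So if $t\in C$, then
for some $j$ the number $-x_l^t(j)+t$ lies in a finite set that does not depend on $t$.
Applying Lemma \ref{lem:slope} to $f(t)=-x^t_l(j)$, we get \eqref{eq:Cnull} as before.
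Since $\nu$ is absolutely continuous, $\nu(C)=0$ a.s. By stationarity, almost surely, for
every $n$ the chains of $W$ starting at $(n,1)$ have bounded length.

Choose $n$ such that $rT_n>\|W_0\|$. A chain from $(0,i)$ to time $n$ that avoids
$(0,1),\dots,(n-1,1)$ would end at the negative value $W_0(i)-rT_n$, which is impossible.
So every chain from time $0$ of length at least $n$ visits one of these $n$ points. The
chains from time $0$ thus have bounded length a.s. Hence $p_l(r)\to0$, and Lemma
\ref{lem:local} applies again.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scs}}
We have to find the growth rate $\gamma$ of $\|G_{0,n}(\zero)\|$. This is the largest
workload when customers $0,\dots,n-1$ are dispatched to an empty system and no work is
completed.

Put $q=S-k-1$. Just before customer $n$ is dispatched, the last $k+1$ customers sit on
distinct servers. Call \emph{lane} $j\in\llbracket0,k\rrbracket$ the workload of the server
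holding the one whose index is $j$ modulo $k+1$. (Initially, use fictitious customers of
size zero.) The other $q$ workloads form the \emph{reserve}. Customer $n\equiv j$ chooses
between lane $j$ and the reserve. So step $n$ has two stages: lane $j$ is swapped with the
smallest workload $R_n$ of the reserve if it exceeds $R_n$, and then $\sigma_n$ is added to
lane $j$.

If $q=0$ there are no swaps, and $\gamma=\max_j\mu_j$, in agreement with \eqref{eq:rc}.
Assume that $q\ge1$. The sequence $(R_n)$ is nondecreasing, and customer $i$ is added to a
workload that is at most $R_i$. So before step $n$ all workloads are at most $R_n+e_n$,
where $e_n=\max_{0\le i<n}\sigma_i$. By integrability $e_n=o(n)$ a.s. It is therefore enough
to find the limit of $R_n/n$.

Let $O_j(n)$ be the total amount that lane $j$ has lost through swaps before step $n$. Then
lane $j$ equals $A_j(n)-O_j(n)$, and the reserve adds up to $\sum_jO_j(n)$. Hence
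\begin{equation}
\label{eq:reserve}
qR_n\le\sum_{j=0}^kO_j(n)\le q(R_n+e_n).
\end{equation}
Moreover,
\begin{equation}
\label{eq:overflow}
\bigl[A_j(n)-R_n-e_n\bigr]^+\le O_j(n)\le\max_{0\le i\le n}\bigl[A_j(i)-R_i\bigr]^+ .
\end{equation}
The lower bound holds because lane $j$ is at most $R_n+e_n$. For the upper bound, note that
if the last swap of lane $j$ took place at step $i$, then $O_j(n)=A_j(i)-R_i$.

The function $\psi(x)=qx-\sum_j[\mu_j-x]^+$ is continuous and strictly increasing. Let $g$
be its zero. The second inequality of \eqref{eq:reserve} and the first of
\eqref{eq:overflow} give $\psi(R_n/n)\ge-o(1)$, so $\liminf_n R_n/n\ge g$. Inserting this
in the other two inequalities, we get
\[
qR_n\le n\sum_{j=0}^k[\mu_j-g]^++o(n)=qgn+o(n).
\]
Thus $\gamma=g$. For $x\ge0$, we have $\psi(x)\ge0$ if and only if
$(q+\#J)x\ge\sum_{j\in J}\mu_j$ for all nonempty $J$. This proves \eqref{eq:rc}. If
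$\theta^{k+1}$ is ergodic, all the $\mu_j$ equal $\esp{\sigma_0}/(k+1)$, and the maximum is
attained at $J=\llbracket0,k\rrbracket$. \qed

\section{Comparison from arbitrary initial profiles}
\label{sec:compare}

Let $S'<S$, and let $X$ and $X'$ now be the profiles of two JSW systems with $S$ and $S'$
servers, having the same input and the same speed. Theorem 2 of \cite{Moy13} states that if
\begin{equation}
\label{eq:order}
X_n(S-i)\le X_n'(S'-i)\ \text{ for all }i\in\llbracket0,S'-1\rrbracket,
\qquad\text{and}\qquad|X_n|\le|X_n'|
\end{equation}
hold for $n=0$, then they hold for all $n\ge0$. Coupling removes the condition at time $0$.

\begin{corollary}
For all speeds $r>\esp{\sigma_0}/(S'\esp{\tau_0})$ outside a relatively closed null set,
almost surely, \eqref{eq:order} holds for all large $n$ whatever the two initial profiles.
Under the assumption of Theorem \ref{thm:every}(ii) or (iii), this is true at every such
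speed.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:scs}, $r$ exceeds both critical speeds. Discard the exceptional sets of
the two systems. Each profile then eventually coincides with that of the same system started
empty, and two empty systems satisfy \eqref{eq:order} at time $0$.
\end{proof}

\section{Toward a description of the exceptional speeds}
\label{sec:open}

By Theorem \ref{thm:ae} and example \ref{ex:null}, a compact subset of $(0,\infty)$ consists
of supercritical speeds without coupling, for some min-max system, if and only if it has
measure zero. For the FCFS queue itself our description is less precise. The Cantor set in
\ref{ex:cantor} has Hausdorff dimension $\log2/\log20$, and we do not know whether dimension
one is possible with a fixed number of servers.

There is also a gap between assertions (i) and (ii) of Theorem \ref{thm:every}. Take an FCFS
queue whose inter-arrival times are i.i.d.\ with two possible values, and independent of a
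stationary ergodic sequence of service times. Its stationary regime is unique at every speed
$r>r_c$, and it couples at almost every such speed. We leave open whether it couples at all
of them.

\begin{thebibliography}{99}

\bibitem{BacBre03} F.~Baccelli and P.~Br\'emaud, \emph{Elements of Queueing Theory},
2nd ed., Springer, 2003.

\bibitem{BacFoss95} F.~Baccelli and S.~Foss, On the saturation rule for the stability of
queues, \emph{J. Appl. Probab.} \textbf{32} (1995), 494--507.

\bibitem{BOMM26} F.~Baccelli, D.~Olliaro, M.~Ajmone Marsan and A.~Marin, The
multiserver-job stochastic recurrence equation for cloud computing performance evaluation,
arXiv:2601.20653.

\bibitem{Bor78} A.~A. Borovkov, Ergodicity and stability theorems for a class of stochastic
equations and their applications, \emph{Theory Probab. Appl.} \textbf{23} (1978), 227--247.

\bibitem{BorFoss92} A.~A. Borovkov and S.~Foss, Stochastically recursive sequences and their
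generalizations, \emph{Siberian Adv. Math.} \textbf{2} (1992), 16--81.

\bibitem{Brandt85} A.~Brandt, On stationary waiting times and limiting behaviour of queues
with many servers, I and II, \emph{Elektron. Informationsverarb. Kybernet.} \textbf{21}
(1985), 47--64 and 151--162.

\bibitem{BFL90} A.~Brandt, P.~Franken and B.~Lisek, \emph{Stationary Stochastic Models},
Wiley, 1990.

\bibitem{FossOpen} S.~Foss, Some open problems related to stability, preprint,
\url{https://tvims.nsu.ru/foss/Open_Erlang_Revised.pdf}.

\bibitem{Gla91} P.~Glasserman, \emph{Gradient Estimation via Perturbation Analysis},
Kluwer, 1991.

\bibitem{Gun94} J.~Gunawardena, Min-max functions, \emph{Discrete Event Dyn. Syst.}
\textbf{4} (1994), 377--407.

\bibitem{KW55} J.~Kiefer and J.~Wolfowitz, On the theory of queues with many servers,
\emph{Trans. Amer. Math. Soc.} \textbf{78} (1955), 1--18.

\bibitem{Loynes62} R.~M. Loynes, The stability of a queue with non-independent inter-arrival
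and service times, \emph{Proc. Cambridge Philos. Soc.} \textbf{58} (1962), 497--520.

\bibitem{Mai97} J.~Mairesse, Products of irreducible random matrices in the $(\max,+)$
algebra, \emph{Adv. in Appl. Probab.} \textbf{29} (1997), 444--477.

\bibitem{Mer10} G.~Merlet, Memory loss property for products of random matrices in the
max-plus algebra, \emph{Math. Oper. Res.} \textbf{35} (2010), 160--172.

\bibitem{Moy13} P.~Moyal, A pathwise comparison of parallel queues, arXiv:1301.6364.

\bibitem{Moy15} P.~Moyal, On the stability of a class of non-monotonic systems of parallel
queues, arXiv:1512.04596.

\bibitem{Neu84} J.~Neveu, Construction de files d'attente stationnaires, in \emph{Modelling
and Performance Evaluation Methodology}, Lecture Notes in Control and Inform. Sci.
\textbf{60}, Springer, 1984.

\bibitem{SW03} A.~Scheller-Wolf, Necessary and sufficient conditions for delay moments in
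FIFO multiserver queues with an application comparing $s$ slow servers with one fast one,
\emph{Oper. Res.} \textbf{51} (2003), 748--758.

\end{thebibliography}
\end{document}
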